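\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DP}{\texttt{DP}}
\newcommand{\hnu}{\widehat{\nu}}

\title{Can Planning Ahead Improve on Static Fair Decisions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decisions such as granting a loan change the hidden qualifications that later decisions try to predict, so a fair decision maker seems to need a plan for the future. We study this question in the partially observed Markov model of Zhang et al.\ (2020), allowing the institute to use each individual's whole record. We show that a static rule suffices: accept the same fraction of every group, in order of the current probability of being qualified. The main assumption is that being qualified today does not lower the chance of being qualified tomorrow. When acceptance helps, the rule is exactly optimal under demographic parity for every finite population, horizon and sequence of capacities. For arbitrary effects of acceptance and arbitrary feedback, including selective labels, a constant quota in a continuum population has bounded total regret against all history-dependent policies that satisfy parity on average. The rule converges geometrically to a unique equilibrium. We also determine every long-run outcome that any policy can reach, and show that long-run loss is at most a constant times one-shot prediction error.
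\end{abstract}

\section{Introduction}
A fairness constraint imposed on today's decisions can have unintended effects on tomorrow's population \cite{damour,delayed}. Zhang et al.\ \cite{zhang} gave a model in which these effects can be followed over time. Each individual has a hidden qualification, an institute sees noisy features, and its decision changes the chance of being qualified next. They analyzed institutes that maximize immediate utility using only the current features. They found that the outcome depends sensitively on the transitions, that qualification rates can oscillate, and that giving up immediate utility can pay in the long run. They left open the cases with several equilibria or oscillation, and noted that transitions are hard to measure.

These findings raise the question of what the \emph{best} fair policy is. A far-sighted institute has many options. It can consult an individual's record, accept a weaker candidate to improve that candidate or to learn about them, and vary its standards over time. It faces a constrained control problem whose state is a distribution of beliefs for each group.

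We solve this problem. The record should be used to predict current qualification, and the institute should then accept the highest predictions in each group. Under demographic parity, the only quantity that needs foresight is one number, the fraction accepted. Our main contributions are:

1. \emph{We prove that ranking within groups is exactly optimal when acceptance helps (Section \ref{sec:exact}).} This holds for every population size, horizon, initial state and capacity schedule.

2. \emph{We show that a fixed quota has a unique, globally attracting equilibrium for all transitions (Section \ref{sec:equil}).} With records and unbounded likelihood ratios, the myopic parity policy also has a unique equilibrium.

3. \emph{We prove a long-run Neyman--Pearson lemma and use it to solve the far-sighted fair problem (Sections \ref{sec:np} and \ref{sec:impact}).} It covers all four transition regimes of \cite{zhang} and decision-dependent feedback.

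4. \emph{We reduce long-run fair decision making to one-shot prediction and the choice of a quota (Section \ref{sec:interventions}).}

\section{Related Work}
In one-shot problems, optimal fair classifiers threshold the probability of being qualified \cite{corbett,hardt}, and parity is naturally expressed by matching quantiles across groups \cite{chzhen}. The long-run effects of static constraints are studied in \cite{mouzannar,williams}, with qualifications or repayment probabilities observed. Other work computes or learns long-run fair policies \cite{rateike,wen,yin}, treats selective labels \cite{valdrighi}, or studies the price of fairness \cite{jabbari}. Our work is closest to \cite{zhang}. We keep its population model and remove its restriction to myopic, memoryless policies.

With a capacity constraint, the problem is a restless bandit \cite{whittle}. Ranking is exactly optimal for positively correlated two-state channels when sensing is perfect and does not affect the state \cite{ahmad,ahmadliu}. Theorem \ref{thm:exact} is a counterpart with noisy observations and decisions that change the state. In general, a priority rule need not be even asymptotically optimal, because the population may fail to converge \cite{weberweiss}. For finite state spaces, \cite{hong} avoids this problem with policies that are not priority rules. Here convergence is proved for the priority rule itself.

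One of our steps (Lemma \ref{lem:threshold}) concerns threshold policies for a single individual. Such results are known under supermodularity conditions \cite{albright,lovejoy}, weak persistence \cite{meshram}, a bounded discount factor \cite{liuweber}, or exact observation \cite{mate}. A general statement is conjectured in \cite{meshram} for models in which rejection yields no signal. None of these covers our setting, so we give a proof. It borrows the break-even charge from Gittins \cite{gittins} and the calibration of a reward to a given threshold from \cite{nino,whittle}.

\section{Problem Formulation}
\textbf{Partially observed process with records.}
Groups $s\in\{a,b\}$ have population shares $p_s$. An individual has a hidden qualification $Y_t\in\{0,1\}$. At time $t$ the institute observes a feature $X_t\sim G^s_{Y_t}$ and makes a decision $D_t\in\{0,1\}$. It may then observe an \emph{outcome signal} $O_t\sim F^s_{Y_tD_t}$. Finally, $Y_{t+1}=1$ with probability $T^s_{Y_tD_t}\in(0,1)$. These draws are conditionally independent, and the signal spaces are arbitrary. The model of \cite{zhang} is the case with no outcome signal. Selective labels are the case $O_t=D_tY_t$.

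A \emph{policy} is any randomized, time-dependent function of the group and the record $H_t=(X_0,D_0,O_0,\dots,X_t)$. Each group is a continuum unless a finite size is stated. In a finite population, individuals start and evolve independently given the decisions, and a decision may depend on everyone's records. We drop $s$ when discussing one group.

\textbf{Scores.}
The \emph{score} is $\gamma_t=\Prob(Y_t=1\mid H_t,s)$. Its law in the group is $\nu_t$, and $\nu_0$ is arbitrary. Given $\gamma_t=\gamma$ and $D_t=d$, the next score has a law $K_d(\gamma,\cdot)$ that does not depend on the policy. We track
\[
\alpha_t=\Prob(Y_t=1),\qquad \beta_t=\Prob(D_t=1),\qquad \rho_t=\Prob(D_t=1,Y_t=1)=\E[D_t\gamma_t].
\]
A bar, as in $\bar\beta_n$, denotes the average over $t=0,\dots,n-1$.

\textbf{Transitions.}
Let $\Delta_y=T_{y1}-T_{y0}$ be the effect of acceptance. Following \cite{zhang}, \emph{Condition (A)} (lack of motivation) means $\Delta_0,\Delta_1\le0$, and \emph{Condition (B)} (leg-up) means $\Delta_0,\Delta_1\ge0$. In the other two regimes the signs differ. Let $\lambda_d=T_{1d}-T_{0d}$ and $\lambda=\max_{s,d}|\lambda^s_d|<1$.

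\begin{assumption}[Persistence]\label{as:persist}
$\lambda^s_d\ge0$ for all $s$ and $d$.
\end{assumption}
This allows all four regimes, and it holds for every set of transitions in the lending experiments of \cite{zhang}.

\textbf{Utility, fairness and quota rules.}
The institute gains $u_+>0$ from a qualified acceptance and loses $u_->0$ from an unqualified one. Its utility at time $t$ is $\sum_sp_s[(u_++u_-)\rho_t^s-u_-\beta_t^s]$. Demographic parity (\DP) equalizes $\beta^s$, and equality of opportunity (\texttt{EqOpt}) equalizes $\rho^s/\alpha^s$.

The \emph{quota rule} with rate $\beta$ accepts the fraction $\beta$ of a group with the highest scores, breaking ties at random. It maps the score law $\nu$ to a next law $\Phi_\beta\nu$. The \emph{reverse} quota rule accepts the lowest scores.

\section{Optimality and Equilibrium Analysis of Quota Rules}
We first treat finite populations under Condition (B). We then analyze equilibria, which lets us state the optimality result for all regimes. Proofs are in Appendix \ref{app:proofs}.

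\subsection{Ranking is exactly optimal when acceptance helps}\label{sec:exact}
\begin{theorem}[Exact optimality]\label{thm:exact}
Suppose that Assumption \ref{as:persist} and Condition (B) hold and there is no outcome signal. A group has $N$ individuals with arbitrary initial scores, and a given number $k_t$ must be accepted at time $t$. For every horizon, accepting the $k_t$ highest scores maximizes expected total utility among all policies.
\end{theorem}
When the total capacity at each step is given, \DP\ fixes each group's share of it. The myopic fair policy is then optimal for all horizons at once, and hence for every discount factor. The groups may differ in both features and transitions.

Exact optimality can fail just outside Condition (B).

\begin{example}\label{ex:fail}
Take uninformative features, $(T_{00},T_{01},T_{10},T_{11})=(0.1,0.09,0.9,0.99)$, two individuals with scores $0.01$ and $0$, and one acceptance per step. Over three steps, ranking yields $0.01+0.1+0.18=0.29$ qualified acceptances in expectation. Accepting the weaker individual first, and ranking afterwards, yields $0+0.108+0.1872=0.2952$.
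\end{example}
Section \ref{sec:np} shows that in a large population such gains cannot accumulate.

\subsection{Evolution and equilibrium analysis}\label{sec:equil}
Let $W_1$ be the Wasserstein distance between laws on $[0,1]$.

\begin{theorem}[Global stability]\label{thm:stable}
For all signals, transitions and rates $\beta$,
\[
W_1(\Phi_\beta\nu,\Phi_\beta\nu')\le\lambda\,W_1(\nu,\nu').
\]
Hence the quota rule has a unique equilibrium $\hnu_\beta$, and $W_1(\nu_t,\hnu_\beta)\le\lambda^t$ from every start. The quantities $\alpha_t$ and $\rho_t$ are within $\lambda^t$ of their limits, which we denote by $\widehat\alpha(\beta)$ and $R(\beta)$.
\end{theorem}
In particular, two groups with the same signals and transitions satisfy $|\alpha^a_t-\alpha^b_t|\le\lambda^t$ under any common sequence of quotas.

Without a capacity constraint, the myopic \DP\ policy is a quota rule whose rate is re-optimized at every step. This couples the groups. We analyze it under the following condition, which holds for Gaussian features with distinct means and a common variance.

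\begin{assumption}\label{as:support}
$G^s_0$ and $G^s_1$ are mutually absolutely continuous, and under $G_0^s$ their log-likelihood ratio has a continuous positive density on $\mathbb R$.
\end{assumption}

\begin{theorem}[Myopic policies with records]\label{thm:myopic}
Under Assumption \ref{as:support}, for all transitions, the unconstrained myopic policy has a unique equilibrium and converges to it geometrically, and the myopic \DP\ policy has a unique equilibrium. If also Assumption \ref{as:persist} and Condition (B) hold in both groups and there is no outcome signal, the myopic \DP\ policy converges from every start.
\end{theorem}
The uniqueness theorem of \cite{zhang} for memoryless policies needs bounds on the influence of decisions and does not give convergence. No such bounds are needed here.

\subsection{A long-run Neyman--Pearson lemma}\label{sec:np}
The Neyman--Pearson lemma says that ranking by score maximizes true positives at a given acceptance rate. The next theorem shows that this remains true over time, although decisions alter both the qualifications and the information about them. Let $R_-(\beta)$ be the limit of $\rho_t$ under the reverse quota rule. It exists by Theorem \ref{thm:stable} with the labels of $Y$ exchanged.

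\begin{theorem}[Long-run Neyman--Pearson lemma]\label{thm:np}
Under Assumption \ref{as:persist}, for every policy, initial law and horizon $n$,
\[
R_-(\bar\beta_n)-\frac1{(1-\lambda)n}\ \le\ \bar\rho_n\ \le\ R(\bar\beta_n)+\frac1{(1-\lambda)n}.
\]
The function $R$ is concave with slopes in $[\Delta_0/(1-\lambda_1),\,1]$, and $R_-$ is convex and continuous. The limit points of $(\bar\beta_n,\bar\rho_n)$, over all policies, form exactly the set
\[
\mathcal K=\{(\beta,\rho):0\le\beta\le1,\ R_-(\beta)\le\rho\le R(\beta)\}.
\]
\end{theorem}
Example \ref{ex:fail} rules out the exchange argument used for Theorem \ref{thm:exact}. The proof instead takes the marginal score at the equilibrium of Theorem \ref{thm:stable}, and finds a price of acceptance at which that score is an optimal threshold for each individual separately.

\section{The Long-term Impact of Fairness Constraints}\label{sec:impact}
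The transitions give $\alpha_{t+1}=T_{00}+\lambda_0\alpha_t+\Delta_0\beta_t+(\Delta_1-\Delta_0)\rho_t$. Averaging over time shows that a long-run point $(\beta,\rho)$ has qualification rate
\begin{equation}\label{eq:alpha}
\alpha=\frac{T_{00}+\Delta_0\beta+(\Delta_1-\Delta_0)\rho}{1-\lambda_0}.
\end{equation}
So each point of $\mathcal K$ determines a confusion matrix, that is, a joint law of $(Y,D)$.

\textbf{The best fair policy.}
Let $\mathcal U^s(\beta)=(u_++u_-)R^s(\beta)-u_-\beta$, and let $\beta^*$ maximize the concave function $\mathcal U=\sum_sp_s\,\mathcal U^s$.

\begin{theorem}[Far-sighted fair optimum]\label{thm:fair}
Suppose that Assumption \ref{as:persist} holds.
\begin{enumerate}
\item The quota rule with rate $\beta^*$ in both groups satisfies \DP\ at every step. For every $n$, no policy with $\bar\beta^a_n=\bar\beta^b_n$ exceeds its total utility over $n$ steps by more than $2(u_++u_-)/(1-\lambda)$.
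\item Impose any closed constraint on the limit points of the two time-averaged confusion matrices. The best long-run utility is the maximum of $\sum_sp_s[(u_++u_-)\rho^s-u_-\beta^s]$ over the points of $\mathcal K^a\times\mathcal K^b$ that satisfy it. If there is no such point, no policy is feasible.
\item For \texttt{EqOpt}, and for equality of qualification rates when feasible, an optimum uses one quota rule or one reverse quota rule in each group.
\end{enumerate}
\end{theorem}
Part 1 also shows that requiring parity at every step costs nothing in the long run, compared with requiring it on average.

\textbf{Impact on qualification rates.}
The next result compares far-sighted institutes with and without the constraint.

\begin{theorem}\label{thm:impact}
Suppose that Assumption \ref{as:persist} holds.
\begin{enumerate}
\item Let $\beta^b_{\texttt{UN}}\le\beta^a_{\texttt{UN}}$ maximize $\mathcal U^b$ and $\mathcal U^a$. Then $\beta^*$ can be chosen between them. With this choice, if both groups satisfy Condition (B), \DP\ weakly raises the qualification rate of group $b$ and weakly lowers that of group $a$. Under Condition (A), both effects are reversed.
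\item Among all policies with long-run acceptance rate $\beta$, the quota rule gives the highest long-run qualification rate if $\Delta_1\ge\Delta_0$, and the lowest if $\Delta_1\le\Delta_0$.
\end{enumerate}
\end{theorem}
Thus, at a given acceptance rate, the most profitable policy is either the best or the worst one for a group's qualification.

\section{Effective Interventions}\label{sec:interventions}
\textbf{Quota intervention.}
A myopic institute ranks correctly, but may choose the wrong rate.

\begin{proposition}\label{prop:raise}
Under all the hypotheses of Theorem \ref{thm:myopic}, let $\widehat\beta$ be the equilibrium rate of the myopic \DP\ policy. There is an optimal $\beta^*\ge\widehat\beta$. Moving to it weakly raises the institute's long-run utility and both groups' qualification rates.
\end{proposition}
The function $\mathcal U$ is concave, and running a quota for $t$ steps reveals its value to within $(u_++u_-)\lambda^t$. Given scores, choosing $\beta^*$ is therefore a one-dimensional search.

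\textbf{Prediction intervention.}
In practice scores are estimated. For a policy that accepts a fraction $\beta$ at time $t$, let $\varepsilon_t\ge0$ be its \emph{one-shot loss}: the true-positive mass that the quota rule would obtain from the same $\nu_t$, minus $\rho_t$.

\begin{proposition}\label{prop:robust}
Suppose that Assumption \ref{as:persist} holds.
\begin{enumerate}
\item If a policy accepts a fraction $\beta$ at every step, no policy with the same average rate exceeds its $\bar\rho_n$ by more than
\[
\frac{1+\lambda}{1-\lambda}\,\bar\varepsilon_n+\frac2{(1-\lambda)n}.
\]
Ranking by any estimate $\tilde\gamma_t$ computed from the record gives $\varepsilon_t\le\E|\tilde\gamma_t-\gamma_t|$.
\item In a group of $N$ individuals with $\beta N$ an integer, no policy with average rate $\beta$ exceeds the $\bar\rho_n$ of the quota rule by more than $\frac1{1-\lambda}\big(\frac2n+\frac1{2\sqrt N}\big)$.
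\end{enumerate}
\end{proposition}
An accurate predictor of current qualification is thus enough, however it was trained. The institute need not estimate the transitions.

\section{Conclusion}
For binary hidden qualifications that persist, the far-sighted fair problem is solved by ranking within groups and fixing quotas. The solution is globally stable and tolerates prediction error. We have not treated more than two qualification levels, or optimality without persistence. For a myopic \DP\ institute that re-optimizes its rate at every step, we proved convergence only under Condition (B) with no outcome signal.

\section*{Broader Impact}
The policies studied here use group membership and individual histories, both of which may be restricted by law. Optimality refers to the institute's utility. Theorem \ref{thm:impact} shows that the same rule can minimize a group's qualification, so it should not be read as a general welfare recommendation. The model also omits strategic behavior and effects of one person's outcome on others.

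\appendix
\section{Notations and Preliminaries}
The \emph{slopes} of a function are its difference quotients. The quantile function of $\nu$ is $\nu^{-1}$. We use the standard identities
\[
W_1(\nu,\nu')=\int_0^1|\nu^{-1}(u)-\nu'^{-1}(u)|\,du=\int_0^1\big|\nu([0,u])-\nu'([0,u])\big|\,du=\sup_{\mathrm{Lip}(f)\le1}|\nu f-\nu'f|.
\]
A function $f$ on $[0,1]$ is extended to nonnegative row vectors $p=(p_0,p_1)$ by $f(p)=(p_0+p_1)f\big(p_1/(p_0+p_1)\big)$, with value $0$ at the origin. The extension is convex if $f$ is.

A signal with densities $g_0,g_1$ has the \emph{Bayes operator} $Ef(\gamma)=\int f\big((1-\gamma)g_0,\gamma g_1\big)$. This is the expected value of $f$ at the posterior. Its monotonicity and convexity properties are classical \cite{albright,lovejoy}.

\begin{lemma}\label{lem:slopes}
A Bayes operator preserves convexity. If $f$ has slopes in an interval $I$, then so does $Ef$, and $K_df$ has slopes in $\lambda_dI$.
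\end{lemma}
\begin{proof}
Convexity follows from the formula. Let $f$ be nondecreasing, let $0<\gamma<\gamma'<1$, and let $\pi$ be the posterior from prior $\gamma$, as a function of the signal. Posteriors increase with the prior, so
\[
Ef(\gamma')\ge\int\big((1-\gamma')g_0+\gamma'g_1\big)f(\pi)=Ef(\gamma)+(\gamma'-\gamma)\int(g_1-g_0)\big(f(\pi)-f(\gamma)\big).
\]
The last integrand is nonnegative, and $Ef=f$ at $0$ and $1$. So $E$ preserves monotonicity. It also fixes affine functions, so it preserves upper and lower bounds on slopes. Finally, $K_d$ consists of a Bayes step, the map $\gamma\mapsto T_{0d}+\lambda_d\gamma$, and another Bayes step.
\end{proof}

\section{Proofs}\label{app:proofs}
\paragraph{The proof of Theorem \ref{thm:exact}.}
Given all records, the qualifications are independent, so the vector of scores is a sufficient statistic. Since $k_t$ is fixed, it suffices to maximize the expected sum of accepted scores.

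Let $\mathcal F$ be the class of functions on $[0,1]^N$ that are symmetric, submodular, and convex in each coordinate with slopes in $[0,1/(1-\lambda_1)]$. Submodular means that increments in one coordinate are nonincreasing in every other coordinate. We show by backward induction that ranking is optimal and the value function lies in $\mathcal F$. The terminal value $0$ does.

Let $W$ be the next value function with the feature Bayes operator applied in every coordinate. By Lemma \ref{lem:slopes}, $W\in\mathcal F$. For submodularity, apply the preservation of monotonicity to an increment in another coordinate. Put $\psi_d(\gamma)=T_{0d}+\lambda_d\gamma$. Both maps are nondecreasing, and $\psi_1\ge\psi_0$ by Condition (B). The current value is $V=\max_{|A|=k_t}V_A$, where
\[
V_A(\gamma_1,\dots,\gamma_N)=\sum_{i\in A}\gamma_i+W\big((\psi_{\one\{i\in A\}}(\gamma_i))_i\big).
\]

\emph{Ranking is optimal.} Suppose that $j\in A$, $i\notin A$ and $g=\gamma_i-\gamma_j\ge0$. Let $w(\cdot,\cdot)$ be $W$ with the other coordinates fixed, and put $x=\psi_1(\gamma_j)$ and $y=\psi_0(\gamma_i)$. Exchanging $i$ and $j$ changes $V_A$ by
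\[
g+w(x+\lambda_1g,\,y-\lambda_0g)-w(x,y).
\]
Let $e=\min(\lambda_0,\lambda_1)g$ and $y'=y-e$. Then $y'\le x$. Indeed, if $e=\lambda_0g$ then $y'=\psi_0(\gamma_j)\le x$, and if $e=\lambda_1g$ then $x+e=\psi_1(\gamma_i)\ge y$. Convexity and then submodularity give
\[
w(x+e,y')-w(x,y')\ge w(y'+e,y')-w(y',y')\ge w(y'+e,x)-w(y',x).
\]
By symmetry this is the majorization inequality $w(x+e,y-e)\ge w(x,y)$ (cf.\ \cite{marshall}). Moving from $(x+e,y-e)$ to $(x+\lambda_1g,y-\lambda_0g)$ loses at most $(\lambda_0-\lambda_1)^+g/(1-\lambda_1)\le g$. So the exchange never lowers $V_A$, and every set of $k_t$ highest scores is optimal.

\emph{The class is preserved.} As a maximum of the $V_A$, the function $V$ is symmetric and convex in each coordinate. Its slopes lie in $[0,1/(1-\lambda_1)]$, since $1+\lambda_1/(1-\lambda_1)=1/(1-\lambda_1)$ and $\lambda_0\le1$.

For submodularity, take a rectangle in two coordinates, with the others fixed. Cut it in both directions at the values of the other coordinates and at its own four endpoint values. Mixed differences add over the pieces, so it suffices to treat one piece. Along the open segment from its lower-left to its upper-right corner, the ordering of the $N$ scores is constant. Hence a single set $A$ is optimal at both corners. So $V=V_A$ at these corners and $V\ge V_A$ at the other two. Since $V_A$ is submodular, the mixed difference of $V$ is nonpositive. \qed

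\paragraph{The proof of Theorem \ref{thm:stable}.}
Let $d(u)=\one\{u>1-\beta\}$. Then
\begin{equation}\label{eq:quantile}
(\Phi_\beta\nu)f=\int_0^1K_{d(u)}f\big(\nu^{-1}(u)\big)\,du.
\end{equation}
The decision at rank $u$ does not depend on $\nu$. If $f$ is $1$-Lipschitz, each $K_df$ is $\lambda$-Lipschitz by Lemma \ref{lem:slopes}. This gives the contraction. The space of laws on $[0,1]$ is complete and has diameter $1$, so Banach's theorem gives the equilibrium and the rate. Both $\alpha=\int_0^1\nu^{-1}$ and $\rho=\int_{1-\beta}^1\nu^{-1}$ are $1$-Lipschitz in $W_1$. \qed

\paragraph{The proof of Theorem \ref{thm:myopic}.}
Just before a feature is observed, the belief lies in $[\min T_{yd},\max T_{yd}]\subset(0,1)$. By Assumption \ref{as:support}, the next log-odds therefore has a positive density on $\mathbb R$, bounded below on $[-1,1]$ uniformly in $\gamma$ and $d$. By Doeblin's theorem, every fixed score threshold has a unique invariant law and converges to it geometrically. The unconstrained myopic policy is the fixed threshold $\gamma^\circ=u_-/(u_++u_-)$.

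The myopic \DP\ policy uses the quota rule with a rate maximizing
\[
J(\nu^a,\nu^b,\beta)=\int_{1-\beta}^1\Big(\sum_sp_s(\nu^s)^{-1}(u)-\gamma^\circ\Big)du.
\]
After one step, the quantile functions are continuous and increase strictly from $0$ to $1$. The maximizer is then unique and interior. Let $\theta^s(\beta)=(\hnu^s_\beta)^{-1}(1-\beta)$. By Theorem \ref{thm:stable}, equilibria correspond to solutions of $\sum_sp_s\theta^s(\beta)=\gamma^\circ$.

From \eqref{eq:quantile}, $W_1(\Phi_\beta\nu,\Phi_{\beta'}\nu)\le|\beta-\beta'|$, and so $W_1(\hnu_\beta,\hnu_{\beta'})\le|\beta-\beta'|/(1-\lambda)$. Quantiles converge locally uniformly when the limiting quantile function is continuous. Hence $\theta^s$ is continuous on $(0,1)$, with limits $1$ at $\beta=0$ and $0$ at $\beta=1$. It is also injective: $\hnu^s_\beta$ is the unique invariant law of the threshold $\theta^s(\beta)$, and $\beta$ is its mass above that threshold. So $\theta^s$ is strictly decreasing, and there is exactly one solution.

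Under the further hypotheses, $K_df(\gamma)=Ef(\psi_d(\gamma))$ is nondecreasing in $\gamma$ and $d$ whenever $f$ is nondecreasing. By \eqref{eq:quantile}, $\Phi_\beta\nu$ is stochastically nondecreasing in $\nu$ and $\beta$. The largest maximizer of $J$ is nondecreasing in $(\nu^a,\nu^b)$, so the myopic update is monotone. Its iterates from the state with all scores $0$ increase, and those from all scores $1$ decrease. Both sequences converge, together with their rates. The limits are equilibria because $\Phi$ and $J$ are jointly continuous, so they coincide. From time $1$ on, every trajectory lies between two such sequences. \qed

\paragraph{A lemma for one individual.}
\begin{lemma}\label{lem:threshold}
Under Assumption \ref{as:persist}, fix $\delta\in(0,1)$ and $\theta\in[0,1]$. There is $c\in[\delta\Delta_0/(1-\delta\lambda_1),\,1]$ such that, in maximizing $\E\sum_t\delta^tD_t(\gamma_t-c)$, accepting is optimal at every $\gamma\ge\theta$ and rejecting is optimal at every $\gamma\le\theta$.
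\end{lemma}
\begin{proof}
Take $\theta\in(0,1)$ until the last step. We write functions of the score also as functions of its log-odds $z$, and let $\zeta$ be the log-odds of $\theta$. The gradient of the extension of $f$ is the column vector $\nabla f=(f-\gamma f',\,f+(1-\gamma)f')^\top$, where $f'$ is the derivative in $\gamma$.

\emph{Step 1: matrices and smoothing.}
Let $\xi$ collect the signals received between two decisions. Let $M^d_{ij}(\xi)$ be the joint density of $\xi$ and the next state $j$, given state $i$ and decision $d$. Then $K_df(p)=\int f(pM^d(\xi))\,d\xi$, where $d\xi$ is a dominating measure. The matrix $M^d(\xi)$ is the transition matrix multiplied on both sides by nonnegative diagonal matrices, so $\det M^d(\xi)\ge0$.

A nonzero nonnegative matrix $M$ with $\det M\ge0$ updates log-odds by
\[
\phi_M(z)=\log\frac{M_{01}+M_{11}e^z}{M_{00}+M_{10}e^z}.
\]
Unless $\phi_M$ is identically infinite, direct calculation gives
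\begin{equation}\label{eq:matrix}
0\le\phi_M'\le1,\qquad M_{10}\,e^{\phi_M(z)}\le M_{11}.
\end{equation}
The Lipschitz bound is a case of Birkhoff's contraction \cite{birkhoff}. Both properties also hold for products of such matrices.

In Steps 2--4 we use a smoothed model. At the end of each step, flip the state with probability $\epsilon\in(0,1/2)$. Then reveal a signal with law $\mathcal N((j-\frac12)\epsilon^2,\epsilon^2)$ in state $j$. This signal equals its own log-likelihood ratio. The new matrices have nonnegative determinants, and the next log-odds is finite and has a density. Lemma \ref{lem:slopes} holds with $(1-2\epsilon)\lambda_d$.

The new kernel is $f\mapsto K_df_\epsilon$, where $f_\epsilon(\gamma)=Ef(\epsilon+(1-2\epsilon)\gamma)$ and $E$ is the Gaussian Bayes operator. For bounded measurable $f$, the function $f_\epsilon$ is smooth on $[0,1]$. So $\nabla K_df_\epsilon=\int M^d\,\nabla f_\epsilon(\phi_{M^d})\,d\xi$ is bounded and Lipschitz in $z$. We now reuse $K_d,M^d,\lambda_d,\Delta_y$ for the smoothed model.

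\emph{Step 2: a reward that makes the threshold value convex.}
Consider rewards $r(i,d)=d(Ui-c)$ with $(U,c)\in\mathbb R^2$. Let $V$ be the value of the threshold policy $\theta$, and let $Q_d(\gamma)=d(U\gamma-c)+\delta K_dV(\gamma)$. Thus $V=Q_0$ on $z<\zeta$ and $V=Q_1$ on $z\ge\zeta$. Let $v=(v_0,v_1)^\top$ equal $\nabla Q_0$ and $\nabla Q_1$ on these two sets.

Suppose that the jump of $v$ at $\zeta$ is $\mu(-\theta,1-\theta)^\top$ with $\mu\ge0$. Then $V$ is continuous and $V'$ jumps by $\mu$. We claim that $V$ is convex. We have $dv_0=-e^z\,dv_1$ as measures. Differentiating under the integral gives
\begin{equation}\label{eq:grad}
\nabla Q_d(z)=r(\cdot,d)+\delta\int M^d(\xi)\,v\big(\phi_{M^d(\xi)}(z)\big)\,d\xi.
\end{equation}
This is valid because $V$ is Lipschitz and $\zeta$ is hit with probability zero. The measure $dv_1$ consists of a bounded density and a nonnegative atom. Let $\kappa$ be the essential supremum of the negative part of the density. For $z<z'$ on the same side of $\zeta$, \eqref{eq:matrix} and \eqref{eq:grad} give
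\[
v_1(z')-v_1(z)=\delta\int d\xi\int_{(\phi_M(z),\phi_M(z')]}(M_{11}-M_{10}e^u)\,dv_1(u)\ge-\delta\kappa(z'-z),
\]
where $M=M^d(\xi)$ for the decision taken on that side. Here the weight lies in $[0,M_{11}]$, and $\int M_{11}\,d\xi\le1$. Hence $\kappa\le\delta\kappa$, so $\kappa=0$ and $V$ is convex.

The jump of $v$ is a linear function of $(U,c)$. If it vanishes, both $V$ and $-V$ are convex. Then $V$ is affine, and $V=Q_0=Q_1$ everywhere. The equation $V=\delta K_0V$ forces $V=0$, and so $U=c=0$. The linear map is therefore invertible. Choose $(U,c)$ so that the jump is $(-\theta,1-\theta)^\top$. Now $v_1$ is nondecreasing, $v_0$ is nonincreasing, and $v_1$ jumps by $1-\theta$ at $\zeta$.

\emph{Step 3: the threshold policy is optimal.}
We show that $Q_1\le V$ on $z<\zeta$. The argument does not use the form of $r$. Exchanging both state labels and decision labels then gives $Q_0\le V$ on $z>\zeta$.

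Consider the process that always accepts. Let $\E_i$ denote expectation given $Y_0=i$. Let $Z^z_n$ be the log-odds computed from the first $n$ signals and the initial value $z$. For a stopping time $\tau\ge1$ of the signals and a subsidy $k$, define
\[
\Gamma_i(z,\tau,k)=\E_i\Big[\sum_{n<\tau}\delta^n\big(r(Y_n,1)+k\big)+\delta^\tau v_{Y_\tau}(Z^z_\tau)\Big]-v_i(z),\qquad \Gamma=(1-\gamma)\Gamma_0+\gamma\Gamma_1,
\]
where $\delta^\infty=0$ and $\gamma$ has log-odds $z$. Thus $\Gamma$ is the gain over $V$ from accepting with subsidy $k$ until $\tau$ and then receiving $V$. For fixed $\tau$ and $k$, its gradient at $z\ne\zeta$ is $(\Gamma_0,\Gamma_1)^\top$, as in \eqref{eq:grad}.

Let $\tau_z=\inf\{n\ge1:Z^z_n<z\}$. Since $\Gamma$ is affine and strictly increasing in $k$, there is a unique $k(z)$ with $\Gamma(z,\tau_z,k(z))=0$. Put
\[
\sigma(z)=\Gamma_1(z,\tau_z,k(z)),\qquad\text{so that}\qquad\Gamma_0(z,\tau_z,k(z))=-e^z\sigma(z).
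\]
For $z\ge\zeta$, the path stays in the acceptance region before $\tau_z$. Then \eqref{eq:grad} gives $k(z)=\sigma(z)=0$. For fixed $z$, almost surely no $Z^z_n$ with $n\ge1$ equals $z$ or $\zeta$. By dominated convergence, $k$ and $\sigma+v_1$ are continuous on $\mathbb R$. In particular, $\sigma(\zeta-)=1-\theta>0$.

For a start $z'$, let $0=t_0<t_1<\cdots$ be the times at which $Z^{z'}$ reaches a strict new minimum, and let $L_j=Z^{z'}_{t_j}$. If $\tau$ is one of these times whenever it is finite, the strong Markov property gives
\begin{equation}\label{eq:ladder}
\Gamma_i(z',\tau,k)=\E_i\sum_{j:\,t_j<\tau}\delta^{t_j}\,\Gamma_{Y_{t_j}}(L_j,\tau_{L_j},k).
\end{equation}
Averaging over the prior $z'$ gives the same identity with $\Gamma$ on both sides.

For $z'\ge z$, we may take $\tau=\tau_z$ in \eqref{eq:ladder}. Indeed, $Z^{z'}_n-Z^z_n$ is nonnegative and nonincreasing in $n$ by \eqref{eq:matrix}. So a strict new minimum of $Z^z$ is also one of $Z^{z'}$. All the $L_j$ in the sum then lie in $[z,z']$.

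\emph{(a) If $\sigma>0$ on an open interval below $\zeta$, then $k$ is decreasing there.}
At a point $z$ of the interval, $\Gamma(\cdot,\tau_z,k(z))$ vanishes and has derivative $(1+e^z)\sigma(z)>0$ in $\gamma$. So it is positive at every $z'$ slightly above $z$. By the averaged form of \eqref{eq:ladder}, some $L\in(z,z']$ has $k(L)<k(z)$. Hence, on any compact subinterval, the continuous function $k$ can attain its minimum only at the right endpoint.

\emph{(b) If $z<\zeta$ and $\sigma>0$ on $(z,\zeta)$, then $\sigma(z)\ge(1-\delta)(1-\theta)$.}
By (a) and continuity, $k$ is nonincreasing and $\sigma\ge0$ on $[z,\infty)$. Write $\tau=\tau_z$ and take $z'\ge\zeta$. In \eqref{eq:ladder} with $i=1$ and $k=k(z)$,
\[
\Gamma_{Y_{t_j}}(L_j,\tau_{L_j},k(z))\ge\sigma(L_j)\big(\one\{Y_{t_j}=1\}-e^{L_j}\one\{Y_{t_j}=0\}\big).
\]
Given $Y_0=1$ and the signals up to $t_j$, the bracket has nonnegative mean. This is the second part of \eqref{eq:matrix}, applied to the product of the matrices so far. Therefore
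\begin{equation}\label{eq:positive}
\Gamma_1(z',\tau,k(z))\ge0.
\end{equation}
On $\{\tau<\infty\}$, let $h=z-Z^z_\tau>0$. Define
\[
\eta=\E_1\big[\delta^\tau\one\{Y_\tau=1\}\big]\le\delta,\qquad B(u)=\E_1\big[\delta^\tau\one\{Y_\tau=1\}\big(v_1(u)-v_1(u-h)\big)\big].
\]
The function $B$ is bounded and nonnegative. We have $z-h\le Z^{z'}_\tau\le z'-h$. Hence $v_0(Z^{z'}_\tau)\le v_0(Z^z_\tau)$ and $v_1(Z^{z'}_\tau)\le v_1(z'-h)$, which gives
\[
\Gamma_1(z',\tau,k(z))-\sigma(z)\le B(z)-B(z')-(1-\eta)\big(v_1(z')-v_1(z)\big).
\]
With \eqref{eq:positive} and the jump of $v_1$, this yields
\begin{equation}\label{eq:window}
\sigma(z)\ge B(z')-B(z)+(1-\delta)(1-\theta)\qquad\text{for all }z'\ge\zeta.
\end{equation}
It remains to show that $\sup_{z'\ge\zeta}B(z')\ge B(z)$. Let $u<\zeta$ and $\ell>0$. Use \eqref{eq:grad} with $d=0$, the monotonicity of $v_0$ and $v_1$, and \eqref{eq:matrix}:
\[
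v_1(u)-v_1(u-\ell)\le\delta\int M^0_{11}(\xi)\big[v_1(\phi_{M^0(\xi)}(u))-v_1(\phi_{M^0(\xi)}(u)-\ell)\big]d\xi.
\]
Averaging over $\ell=h$ with the weights that define $B$ gives $B(u)\le\delta\sup_{\mathbb R}B$ for all $u<\zeta$. So $\sup_{\mathbb R}B=\sup_{[\zeta,\infty)}B$, and (b) follows from \eqref{eq:window}.

Since $\sigma(\zeta-)>0$, continuity and (b) give $\sigma>0$ on all of $(-\infty,\zeta)$. By (a), $k$ is nonincreasing and nonnegative on $\mathbb R$.

Finally, take $z<\zeta$ and split off the first step:
\[
0=\Gamma(z,\tau_z,k(z))=Q_1(z)+k(z)-V(z)+\delta\,\E\big[\one\{Z^z_1\ge z\}\,\Gamma(Z^z_1,\tau',k(z))\big].
\]
Here the expectation uses the prior $z$, and $\tau'$ is the first time the restarted path falls below $z$. That time is a strict new minimum, and all earlier minima $L$ have $k(L)\le k(z)$. By \eqref{eq:ladder}, the last term is nonnegative. Hence $Q_1(z)\le V(z)-k(z)\le V(z)$. It follows that $V=\max(Q_0,Q_1)$, so $V$ is the optimal value function.

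\emph{Step 4: normalizing the reward.}
Let $m_-$ and $m_+$ be the slopes of $V$ at $0$ and $1$, so that $m_+\ge m_-+1$. Lemma \ref{lem:slopes} gives $m_-\ge\delta\lambda_0m_-$ and $m_+\le U+\delta\lambda_1m_+$. Thus $m_-\ge0$ and $U>0$. Rescale so that $U=1$.

If $c\ge1$, always rejecting is optimal. Under the value function of always accepting, the advantage of acceptance is
\[
\frac{\delta\Delta_0}{1-\delta\lambda_1}-c+\gamma\,\frac{1-\delta\lambda_0}{1-\delta\lambda_1}.
\]
So always accepting is optimal if $c\le\delta\Delta_0/(1-\delta\lambda_1)$. In either case $V$ would be affine, which it is not. Hence $c$ lies in the stated interval.

\emph{Step 5: removing the smoothing.}
Let $\epsilon\to0$ along a sequence on which the prices $c_\epsilon$ converge to some $c$. Let $V$ now be the optimal value of the original model at price $c$, and let $V^{(\epsilon)}$ be that of the smoothed model at $c_\epsilon$. Value iteration and Lemma \ref{lem:slopes} show that $V$ has slopes in $[0,1/(1-\lambda)]$. So its smoothing $V_\epsilon$ from Step 1 tends to $V$ uniformly. Since Bellman operators are $\delta$-contractions,
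\[
\|V^{(\epsilon)}-V\|_\infty\le\frac{|c_\epsilon-c|+\|V_\epsilon-V\|_\infty}{1-\delta}\to0.
\]
The action values converge uniformly too, so their weak inequalities on both sides of $\theta$ pass to the limit. The cases $\theta\in\{0,1\}$ follow by a further limit, since the action values are continuous in $(\gamma,c)$.
\end{proof}

\paragraph{The proof of Theorem \ref{thm:np}.}
Fix $\beta$. Choose $\theta$ so that, at $\hnu_\beta$, the quota rule accepts only scores at least $\theta$ and rejects only scores at most $\theta$. Let $c_\delta$ be the price from Lemma \ref{lem:threshold}, and let $V$ be the optimal value. Then
\[
d(\gamma-c_\delta)\le V(\gamma)-\delta K_dV(\gamma)\qquad\text{for all }\gamma,d,
\]
with equality for the decisions of the quota rule at $\hnu_\beta$. Integrating the equality and using stationarity gives $R(\beta)-c_\delta\beta=(1-\delta)\hnu_\beta V$.

Put $f=V-\hnu_\beta V$. By the slope bound in Step 5, both its oscillation and its supremum norm are at most $1/(1-\lambda)$. Under any policy,
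\[
\rho_t-c_\delta\beta_t\le R(\beta)-c_\delta\beta+\E f(\gamma_t)-\E f(\gamma_{t+1})+\frac{1-\delta}{1-\lambda}.
\]
Average over $t<n$, and let $\delta\to1$ along a sequence on which $c_\delta$ converges. The limit $c(\beta)$ lies in $[\Delta_0/(1-\lambda_1),1]$, and
\begin{equation}\label{eq:support}
\bar\rho_n\le R(\beta)+c(\beta)(\bar\beta_n-\beta)+\frac1{(1-\lambda)n}.
\end{equation}
Taking $\beta=\bar\beta_n$ gives the upper bound. Applying \eqref{eq:support} to the quota rule with rate $\beta'$, and letting $n\to\infty$, gives $R(\beta')\le R(\beta)+c(\beta)(\beta'-\beta)$. So $R$ is concave with the stated slopes.

Exchanging the labels of $Y$ leaves $\lambda_d$ unchanged and replaces $\rho$ by $\beta-\rho$. This gives the lower bound and the claims about $R_-$. All limit points therefore lie in $\mathcal K$. To attain a given point of $\mathcal K$, split the group at random at time $0$, in suitable proportions. Run the quota rule on one part and the reverse rule on the other, both at rate $\beta$. \qed

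\paragraph{The proof of Theorem \ref{thm:fair}.}
Let $C=(u_++u_-)/(1-\lambda)$. By Theorem \ref{thm:np}, a policy with equal average rates earns at most $n\,\mathcal U(\beta^*)+C$. By Theorem \ref{thm:stable}, the quota rule earns at least $n\,\mathcal U(\beta^*)-C$. This proves part 1.

Part 2 follows from Theorem \ref{thm:np}, equation \eqref{eq:alpha} and the compactness of $\mathcal K^s$.

For part 3, fix the optimal common value of the true positive rate or the qualification rate. By \eqref{eq:alpha}, this is one affine equation on each $\mathcal K^s$. Utility is linear, so it is maximized at an extreme point of the solution set. That point lies on the boundary of $\mathcal K^s$. Since $R=R_-$ at $\beta=0$ and $\beta=1$, the boundary is the union of their graphs. \qed

\paragraph{The proof of Theorem \ref{thm:impact}.}
By concavity, $\mathcal U$ is nondecreasing below $\beta^b_{\texttt{UN}}$ and nonincreasing above $\beta^a_{\texttt{UN}}$. So it has a maximizer between them. Use \eqref{eq:alpha}, the slope bounds on $R$, and the identity $\Delta_1-\Delta_0=\lambda_1-\lambda_0$. They show that the slopes of $\widehat\alpha$ lie between $\Delta_0/(1-\lambda_1)$ and $\Delta_1/(1-\lambda_0)$. Hence $\widehat\alpha$ is nondecreasing under Condition (B) and nonincreasing under Condition (A). This proves part 1. Part 2 follows from \eqref{eq:alpha} and $\rho\le R(\beta)$. \qed

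\paragraph{The proof of Proposition \ref{prop:raise}.}
The monotonicity of $\Phi$ shown for Theorem \ref{thm:myopic} makes $\hnu^s_\beta$ stochastically nondecreasing in $\beta$. For $\beta\le\widehat\beta$,
\[
J(\hnu^a_\beta,\hnu^b_\beta,\beta)\le J(\hnu^a_{\widehat\beta},\hnu^b_{\widehat\beta},\beta)\le J(\hnu^a_{\widehat\beta},\hnu^b_{\widehat\beta},\widehat\beta).
\]
Multiplying by $u_++u_-$ gives $\mathcal U(\beta)\le\mathcal U(\widehat\beta)$. So some maximizer is at least $\widehat\beta$. Both qualification rates are nondecreasing in $\beta$. \qed

\paragraph{The proof of Proposition \ref{prop:robust}.}
Let $\mu$ be the accepted part of $\nu_t$, and let $\mu^*$ be the top part with the same mass. Then $(\mu^*-\mu)g\ge0$ for every nondecreasing $g$, and this quantity equals $\varepsilon_t$ for $g(\gamma)=\gamma$. Applying this to $L\gamma\pm g$ gives $|(\mu^*-\mu)g|\le L\varepsilon_t$ for every $L$-Lipschitz $g$. For $1$-Lipschitz $f$, it follows that
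\[
|(\Phi_\beta\nu_t)f-\nu_{t+1}f|=|(\mu^*-\mu)(K_1f-K_0f)|\le2\lambda\varepsilon_t.
\]
So $w_t=W_1(\nu_t,\hnu_\beta)$ satisfies $w_{t+1}\le\lambda w_t+2\lambda\varepsilon_t$. Also $R(\beta)-\rho_t\le w_t+\varepsilon_t$. Summing gives
\[
R(\beta)-\bar\rho_n\le\frac1{(1-\lambda)n}+\frac{1+\lambda}{1-\lambda}\,\bar\varepsilon_n,
\]
and Theorem \ref{thm:np} gives the bound in part 1. If $D^*$ and $\tilde D$ select the top fraction $\beta$ by $\gamma_t$ and by $\tilde\gamma_t$, then $\E[(D^*-\tilde D)\tilde\gamma_t]\le0$. Hence $\varepsilon_t\le\E[(D^*-\tilde D)(\gamma_t-\tilde\gamma_t)]\le\E|\gamma_t-\tilde\gamma_t|$.

For part 2, let $\nu_t$ be the empirical law of the scores. Given all records and current decisions, the next scores are independent, and their average law is $\Phi_\beta\nu_t$. Their empirical distribution function has variance at most $1/(4N)$ at each point. Thus $\E w_{t+1}\le\lambda\E w_t+1/(2\sqrt N)$, and
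\[
R(\beta)-\bar\rho_n\le\frac1{1-\lambda}\Big(\frac1n+\frac1{2\sqrt N}\Big).
\]
Under any joint policy, each score still evolves by $K_d$. So \eqref{eq:support} holds for each individual. Averaging it over individuals completes the proof. \qed

\end{document}
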